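\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\W}{\bv{W}}
\newcommand{\Z}{\bv{Z}}
\newcommand{\A}{\bv{A}}
\newcommand{\D}{\bv{D}}
\newcommand{\I}{\bv{I}}
\newcommand{\Sig}{\bv{\Sigma}}
\newcommand{\muv}{\bv{\mu}}
\newcommand{\nuv}{\bv{\nu}}
\newcommand{\gam}{\bv{\gamma}}
\newcommand{\one}{\bv{1}}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Q}{\mathrm{Q}}

\title{The Optimal Design for the Exact Tail of the Mean Squared Error in Randomized Experiments, and When It Is Blocking}
\author{Claude}
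\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to randomize a two-arm experiment, equally or unequally allocated, so as to minimize a high quantile of the mean squared error (MSE) of the difference in means, the quantile being taken over the response noise. Azriel, Krieger and Kapelner (2022) proved that blocking is asymptotically optimal once this quantile is replaced by a mean plus a fixed multiple of a standard deviation. We solve the problem for the quantile itself. The asymptotic optimum over all designs is the value of a two-parameter Gaussian problem, and an explicit design attains it. Blocking is optimal if and only if the third moments of the noise are asymptotically an affine function of the means and the level is at least a universal constant between 0.68 and 0.82. At the usual levels it is therefore optimal for normal and Poisson responses and strictly suboptimal for logistic incidence, beta proportions and skewed Weibull survival times. The better design needs very precise knowledge of the means. When they are uncertain in the direction of the third moments, well-balanced blocking is minimax for general response, and we characterize all designs that match it. We also prove the conjectured central limit theorem for the MSE of well-balanced designs, under a necessary and sufficient condition.\\~\\
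{\bf Keywords:} experimental design, blocking, tail criterion, quadratic forms, unequal allocation
\end{abstract}

\section{Background}\label{sec:intro}

An experimenter has $2n$ subjects whose covariates are known in advance and must place $n_T$ of them in a treatment arm and $n_C$ in a control arm. The law of this assignment is the \emph{design}. A design that balances the covariates removes their contribution to the estimation error. A design that stays close to complete randomization protects against whatever the covariates miss. Choosing between designs requires a criterion that is sensitive to both effects.

\subsection{The Tail Criterion}

\citet{Kapelner2021} proposed such a criterion: compute the MSE over assignments, regard it as a function of the random response noise, and minimize its $q$th quantile. \citet{Azriel2022}, henceforth AKK, studied it for general responses and allocation ratios. They replaced the quantile by the mean of the MSE plus a design-independent multiple of its standard deviation. For this \emph{approximate} criterion they proved a lower bound for all designs (their Theorem 3.4). Their main result (Theorem 3.6) is that $B$ well-chosen blocks attain the bound when $n^{1/4}\ll B\ll n$. They supported the approximation by simulation and conjectured a central limit theorem for the MSE.

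Other work has treated restricted classes of designs or other criteria. \citet{Kapelner2019} optimize the quantile numerically over rerandomization thresholds. \citet{Nordin2022} relate the variance of the MSE to the correlation between allocations. \citet{Kapelner2024} take the tail jointly over noise and assignment, again through a mean and a standard deviation, and find pairwise matching best among block designs. \citet{Azriel2026} prove that blocking asymptotically minimizes the overall variance for binary responses, and \citet{Harshaw2019} trade balance against the worst-case MSE. We know of no earlier determination of the optimum of the exact quantile over all designs.

\subsection{From the Approximate Tail to the Exact Tail}

A central limit theorem does not settle the matter, since a design is free to make the MSE non-normal and may gain by doing so. We therefore describe the limit laws that competitive designs can produce and minimize the quantile over this infinite-dimensional family. The central step shows that a minimizer has at most one chi-square component.

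Several tools are borrowed. The limit laws come from Lindeberg's replacement method as used by \citet{Rotar1979} and \citet{Mossel2010}; for related limit theorems on quadratic forms see \citet{deJong1987}, \citet{Gotze2002} and \citet{Bhattacharya2022}. Differentiating in the eigenvalues, and reading the result through convolutions with exponential laws, is the method of \citet{Bakirov1989} and \citet{Szekely2003} for central Gaussian forms. Our forms are noncentral and are correlated with an added normal term. Our design is built on the pivotal method of \citet{Deville1998}.

Section~\ref{sec:setup} fixes the model, Section~\ref{sec:methods} states the results, Section~\ref{sec:responses} applies them to five response types and Section~\ref{sec:discussion} discusses their limits. Proofs are in the Supplementary Material.

\section{Problem Setup}\label{sec:setup}

Let $r:=n_T/n\le1$ be bounded away from zero, and put $\tilde r:=2-r$ and $\bar w:=(r-\tilde r)/2$. As in AKK, $\mathcal W$ is the set of all designs $\W\in\{-1,+1\}^{2n}$ with $\one^\top\W=n_T-n_C$ and $\E\W=\bar w\one$. The matrix $\Sig:=\Var[\W]/(r\tilde r)$ has unit diagonal and satisfies $\Sig\one=\bv0$. The block design $BL(B)$ randomizes completely and independently within $B$ blocks of size $n_B=2n/B$. Writing $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, it has $\|\Sig\|\le2$ and $\|\Sig-\I\|_F^2=2n/(n_B-1)$.

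Let $\bv y_T,\bv y_C$ be the potential outcomes and write $\bv y_T/r+\bv y_C/\tilde r=\muv+\Z$, where $\muv$ is fixed and the $Z_i$ are independent and centered. Given the outcomes, the difference in means estimates the sample average treatment effect with
\[
\mathrm{MSE}=\frac{r\tilde r}{4n^2}\,(\muv+\Z)^\top\Sig(\muv+\Z).
\]
Put $\rho_i:=\E Z_i^2$, $\gamma_i:=\E Z_i^3$, $\D:=\mathrm{diag}(\rho_i)$ and $s_n^2:=\sum_i\Var[Z_i^2]$. All of these may depend on $n$. Let $\Q_q$ denote the $q$th quantile, $\varphi$ and $\Phi$ the standard normal density and distribution function, and $z_q:=\Phi^{-1}(q)$. The \emph{exact tail criterion} is
\[
T_q(\W):=\Q_q[X_{\W}],\qquad X_{\W}:=\frac{(\muv+\Z)^\top\Sig(\muv+\Z)-\sum_i\rho_i}{s_n}.
\]
The centering and scaling do not involve the design, so minimizing $T_q$ is the same as minimizing $\Q_q[\mathrm{MSE}]$. The scale $s_n\asymp\sqrt n$ is the one on which AKK compare designs.

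Fix constants $a>0$ and $\delta\in(0,2]$.

\begin{assumption}\label{ass:noise}
For all $n$ and $i$: $\rho_i\ge a$, $\Var[Z_i^2]-\gamma_i^2/\rho_i\ge a$ and $\E|Z_i|^{4+\delta}\le1/a$.
\end{assumption}

\noindent This is somewhat stronger than the moment conditions of AKK, who need only a variance. In their model $Z_i=Z_i'+Z_i''$ is a sum of independent contributions from the two arms. The term $2Z_i'Z_i''$ of $Z_i^2$ is then uncorrelated with every function of one arm alone, so the middle expression is at least $4\Var[Z_i']\Var[Z_i'']$.

The answer depends on one number. Regress the third moments on the means by weighted least squares and define the \emph{residual skewness} $c_n\ge0$ by
\begin{equation}\label{eq:c}
c_n^2:=\frac1{s_n^2}\min_{\alpha_0,\alpha_1}\sum_i\frac{(\gamma_i-\alpha_0-\alpha_1\mu_i)^2}{\rho_i}.
\end{equation}
Assumption~\ref{ass:noise} gives $\sum_i\gamma_i^2/\rho_i\le s_n^2-2na$, so $\sup_nc_n<1$.

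\begin{assumption}\label{ass:means}
$\max_i|\mu_i|\le1/a$, $\|\muv-\bar\mu\one\|^2\ge an$ where $\bar\mu$ is the average of the $\mu_i$, and $c_n\to c$.
\end{assumption}

\noindent Under both assumptions the minimizing $\alpha_0,\alpha_1$ are bounded. Hence the vector $\bv u:=\D^{-1}(\gam-\alpha_0\one-\alpha_1\muv)$ has bounded entries, and the normal equations give
\begin{equation}\label{eq:u}
\bv u^\top\one=\bv u^\top\muv=0,\qquad \bv u^\top\gam=\bv u^\top\D\bv u=c_n^2s_n^2.
\end{equation}

\section{Analyzing Designs}\label{sec:methods}

We measure imbalance and loss of randomness by
\[
\Bn:=\frac{\muv^\top\Sig\muv}{s_n}=\E X_{\W},\qquad
\sigma_n^2:=\frac{\Var[\Z^\top\Sig\Z]}{s_n^2}=1+\frac2{s_n^2}\sum_{i\ne j}\Sigma_{ij}^2\rho_i\rho_j .
\]
Note that $\sigma_n^2-1\asymp\|\Sig-\I\|_F^2/n$. Limits are taken as $n\to\infty$ along sequences of designs.

\subsection{The Exact Tail under Block Designs}

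\begin{theorem}\label{thm:clt}
Let Assumption~\ref{ass:noise} hold and fix $q\in(0,1)$. If $\Bn/\sigma_n\to\infty$, then $T_q\to\infty$. If $\Bn=O(\sigma_n)$, then the MSE, standardized by its mean and standard deviation, is asymptotically standard normal if and only if $\|\Sig\|=o(\|\Sig\|_F)$. In that case $\Var[X_{\W}]\sim\sigma_n^2$ and
\[
T_q=\Bn+\sigma_n\{z_q+o(1)\}.
\]
\end{theorem}

\noindent The proof is in Section~\ref{app:limit}. Block designs satisfy the spectral condition and have bounded $\sigma_n$. Thus all four regimes in Theorem 3.6 of AKK hold for the exact quantile, with multiplier $z_q$. For $q>1/2$, every sequence of block designs has $\liminf T_q\ge z_q$, and $T_q\to z_q$ exactly when
\begin{equation}\label{eq:goodblocks}
B=o(n)\quad\text{and}\quad\muv^\top\Sig\muv=o(\sqrt n).
\end{equation}
Under their assumption that $\muv^\top\Sig\muv\asymp n/B^2$, this is the range $n^{1/4}\ll B\ll n$. The question is whether another design can go below $z_q$.

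\subsection{The Asymptotic Optimum over All Designs}

Let $G',G_1$ be independent standard normal variables and let $q_1:=\Prob(G_1^2\le1)=0.6826\ldots$. Define
\begin{equation}\label{eq:Psi}
\Psi_q(c):=\inf_{\lambda\ge0,\;m\in\mathbb R}\Q_q\Big[cG_1+\sqrt{1-c^2}\,G'+\lambda\{(G_1+m)^2-1\}\Big].
\end{equation}
The choice $\lambda=0$ gives $z_q$. Our main result is proven in Section~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:noise} and \ref{ass:means}, for every $q\in(q_1,1)$,
\[
\lim_{n\to\infty}\ \inf_{\W\in\mathcal W}T_q(\W)=\Psi_q(c).
\]
The infimum in Equation~\ref{eq:Psi} is attained, and for a minimizer $(\lambda,m)$ the design $\W^{\lambda,m}$ of Section~\ref{subsec:design} has $T_q\to\Psi_q(c)$.
\end{theorem}

To see why skewness enters, note that every design contains the term $\sum_iZ_i^2$. A design can add a squared contrast $\{\bv v^\top(\muv+\Z)\}^2$. Because the diagonal of $\Sig$ is fixed, it then also subtracts the variance of that contrast. If $\bv v^\top\gam\ne0$, the contrast is correlated with $\sum_iZ_i^2$. Its mean can then be tuned so that the square tends to be small just when $\sum_iZ_i^2$ is near its $q$th quantile. Fixed arm sizes force $\bv v\perp\one$, and balance forces $\bv v$ to be nearly orthogonal to $\muv$. The largest correlation left is $c$.

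\subsection{An Asymptotically Optimal Design}\label{subsec:design}

The \emph{pivotal method} rounds an ordered target $\bv p\in[-1,1]^{2n}$ with $\one^\top\bv p=n_T-n_C$. It takes the first two coordinates not in $\{-1,+1\}$, adds a centered two-valued random amount to one and subtracts it from the other. The amount is chosen so that both stay in $[-1,1]$ and at least one reaches $\pm1$. Repeating this gives an allocation with the right arm sizes and mean $\bv p$.

Let $\W^0$ be the following design. Sort the subjects by $\mu_i$ and cut them into consecutive groups with sizes between $L$ and $2L$, where $L:=\lceil n^{1/8}\rceil+1$. Shuffle each group and apply the pivotal method to $\bar w\one$. This is a version of blocking that needs no divisibility conditions.

If $c>0$, take $\bv u$ from Equation~\ref{eq:u}. If $c=0$, take instead a vertex of the polytope $\{\bv u\in[-1,1]^{2n}:\bv u\perp\one,\muv\}$; all but at most two of its entries are $\pm1$. In both cases $R^2:=\bv u^\top\D\bv u\asymp n$. Put
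\[
\bv v:=\bv u+mR\,\frac{\muv-\bar\mu\one}{\|\muv-\bar\mu\one\|^2},\qquad
\pi_n:=\frac{\lambda r\tilde r s_n}{h^2R^2}=O(n^{-1/2}),
\]
where the constant $h>0$ is small enough that $\bar w\one\pm h\bv v\in[-1,1]^{2n}$. The design $\W^{\lambda,m}$ uses $\W^0$ with probability $1-\pi_n$. Otherwise it draws a fair sign and applies the pivotal method to $\bar w\one\pm h\bv v$, with the subjects sorted by $\mu_i$. It belongs to $\mathcal W$ for large $n$.

For every fixed $(\lambda,m)$, Section~\ref{app:main} shows that $X_{\W^{\lambda,m}}$ converges in law to the variable in Equation~\ref{eq:Psi}. Taking $m=0$ and $\lambda$ large gives $\inf_{\W}T_q\to-\infty$ whenever $q<q_1$. So the optimum has no finite limit at lower levels.

\subsection{When Blocking Is Optimal}

The next result is proven in Section~\ref{app:Psi}.

\begin{theorem}\label{thm:Psi}
There is a universal constant $q_*\in(q_1,0.82)$ such that, for $q\in(q_1,1)$:
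\begin{enumerate}[(i)]
\item $\Psi_q(c)<z_q$ for every $c\in(0,1)$;
\item $\Psi_q(0)=z_q$ if and only if $q\ge q_*$;
\item if $q>q_*$, then $z_q-\Psi_q(c)\sim c^4/(4z_q)$ as $c\downarrow0$, and the minimizers satisfy $\lambda\sim c^2/(2z_q)$ and $m\sim-cz_q$.
\end{enumerate}
\end{theorem}

\noindent Theorems~\ref{thm:clt}--\ref{thm:Psi} together give the following.

\begin{corollary}\label{cor:iff}
Let Assumptions~\ref{ass:noise} and \ref{ass:means} hold and let $q\in(q_1,1)$. If $c=0$ and $q\ge q_*$, block designs satisfying Equation~\ref{eq:goodblocks} are asymptotically optimal in $\mathcal W$ for the exact tail criterion. Otherwise no sequence of block designs is.
\end{corollary}

\subsection{The Optimal Designs When the Means Are Uncertain}

The design $\W^{\lambda,m}$ uses $\muv$, as does the perfect-balance design considered by AKK. Suppose now that the experimenter knows only a set $\mathcal P_n$ of models $P$, each specifying $\muv$ and the law of $\Z$. Write $T_q(\W;P)$ for the criterion under $P$. The following is proven in Section~\ref{app:robust}.

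\begin{theorem}\label{thm:robust}
Let $q\in(q_*,1)$ and let all models satisfy Assumption~\ref{ass:noise} with the same constants. Suppose there are $P_n\in\mathcal P_n$ such that either
\begin{enumerate}[(a)]
\item $P_n$ satisfies Assumption~\ref{ass:means} with $c=0$, or
\item $\mathcal P_n$ contains a model with mean vector $\muv(P_n)+\varepsilon_n\gam(P_n)$, where $\sqrt n\,|\varepsilon_n|\to\infty$.
\end{enumerate}
Then every sequence of designs has $\liminf\sup_{P\in\mathcal P_n}T_q(\W;P)\ge z_q$. The supremum converges to $z_q$ if and only if
\begin{equation}\label{eq:char}
\|\Sig-\I\|_F^2=o(n)\quad\text{and}\quad\sup_{P\in\mathcal P_n}\muv(P)^\top\Sig\,\muv(P)=o(\sqrt n).
\end{equation}
\end{theorem}

\noindent For example, suppose the mean vectors have uniformly bounded total variation along a known ordering of the subjects. Under consecutive blocks, $\muv^\top\Sig\muv$ is at most $2n_B$ times the sum of the squared within-block ranges, which is $O(n/B)$. So under (a) or (b), blocking with $\sqrt n\ll B\ll n$ is asymptotically minimax.

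\section{The Five Response Types}\label{sec:responses}

Consider the response distributions simulated by AKK, with independent noise in the two arms. Subject $i$ has linear predictor $\ell_i\pm\beta_T$. Suppose the $\ell_i$ are bounded and their empirical distribution converges to a law whose support contains an interval. If $\psi$ and $\psi_3$ give the mean and third central moment as functions of the predictor, then
\[
\mu_i=\frac{\psi(\ell_i+\beta_T)}r+\frac{\psi(\ell_i-\beta_T)}{\tilde r},\qquad
\gamma_i=\frac{\psi_3(\ell_i+\beta_T)}{r^3}+\frac{\psi_3(\ell_i-\beta_T)}{\tilde r^3}.
\]
For fixed $r$ both assumptions hold. The functions in Table~\ref{tab:types} are analytic, so $c=0$ if and only if $\gamma=\alpha_0+\alpha_1\mu$ for all $\ell\in\mathbb R$ and some $\alpha_0,\alpha_1$. This is true in the first two rows and false in the last. In the logistic rows, letting $\ell\to\pm\infty$ would force $\alpha_0=\alpha_1=0$, although $\gamma\not\equiv0$.

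\begin{table}[ht]
\centering\small
\begin{tabular}{lllcc}
Response & $\psi(\ell)$ & $\psi_3(\ell)$ & $c$ & Blocking optimal\\\hline
Continuous (normal) & $\ell$ & $0$ & $0$ & yes\\
Count (Poisson) & $e^\ell$ & $e^\ell$ & $0$ & yes\\
Incidence (Bernoulli) & $(1+e^{-\ell})^{-1}$ & $\psi(1-\psi)(1-2\psi)$ & $>0$ & no\\
Proportion (beta) & $(1+e^{-\ell})^{-1}$ & $\propto\psi(1-\psi)(1-2\psi)$ & $>0$ & no\\
Survival (Weibull) & $e^\ell$ & $\propto e^{3\ell}$ & $>0$ & no\\\hline
\end{tabular}
\caption{Corollary~\ref{cor:iff} for $q\ge0.82$ and blocks satisfying Equation~\ref{eq:goodblocks}. The beta precision is fixed, and the Weibull shape is any fixed value with nonzero skewness.}
\label{tab:types}
\end{table}

\section{Discussion}\label{sec:discussion}

The approximate criterion evaluates block designs correctly, but it can miss the best design. At the usual levels the two criteria have the same optimum exactly when the residual skewness vanishes.

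We do not propose $\W^{\lambda,m}$ for routine use. Its gain is of order $c^4$ for small $c$, and Theorem~\ref{thm:robust} shows that no gain can be guaranteed once the means may be shifted along $\gam$ by more than order $n^{-1/2}$. The results thus support blocking in practice, through a minimax property of the exact quantile.

Our statements are asymptotic and we report no simulations. We have only bounded the constant $q_*$. Rates of convergence, dependent noise and covariate-adjusted estimators remain open.

\appendix
\pagebreak
\begin{center}\Large Supplementary Material\end{center}

\section{Technical Proofs}

We use two classical facts. Marginals of log-concave functions are log-concave \citep{Prekopa1973}. If $\phi$ is convex and $\bv G$ is a standard normal vector, then $x\mapsto\Phi^{-1}(\Prob(\phi(\bv G)\le x))$ is concave \citep{Ehrhard1983}. We also use that $(G_1+m)^2$ is stochastically smallest at $m=0$.

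\subsection{The Gaussian problem has a rank-one solution}\label{app:gauss}

Let $G',G'',G_1,G_2,\ldots$ be independent standard normal variables. For $c\in[0,1)$, let $\Theta(c)$ be the set of sequences $\theta=(\lambda_k,m_k,b_k)_{k\ge1}$ with $\lambda_k\ge0$, $\sum_k(\lambda_k^2+\lambda_km_k^2)<\infty$ and $|b|^2:=\sum_kb_k^2\le c^2$. Call $k$ \emph{active} if $\lambda_k>0$, and set $m_k=b_k=0$ otherwise. Put
\[
G_0:=\sum_kb_kG_k+\sqrt{1-|b|^2}\,G',\qquad Y_\theta:=\sum_k\lambda_k\{(G_k+m_k)^2-1\},\qquad X_\theta:=G_0+Y_\theta .
\]
The series converge in $L^2$. Let $F=F_\theta$ be the distribution function of $X_\theta$, and $f$ its density, which is smooth and positive. Let $f_k$ be the convolution of $f$ with the exponential law of mean $2\lambda_k$, and $f_{jk}$ the convolution of $f_j$ with that law. With $\partial$ denoting differentiation in the argument, $f=(1+2\lambda_k\partial)f_k$ and $f_j=(1+2\lambda_k\partial)f_{jk}$. Hence
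\begin{equation}\label{eq:resolvent}
\lambda_jf_j-\lambda_kf_k=(\lambda_j-\lambda_k)f_{jk}.
\end{equation}
Tilting by $e^{tG_0}$ shifts $G_k$ by $tb_k$, which gives
\begin{equation}\label{eq:mgf}
\log\E e^{tX_\theta}=\frac{t^2}2+\sum_k\Big\{-\frac12\log(1-2\lambda_kt)-\lambda_kt+\frac{\lambda_kt(m_k+tb_k)^2}{1-2\lambda_kt}\Big\}.
\end{equation}
This extends to imaginary $t$, where the transform is bounded by $e^{-(1-c^2)|t|^2/2}$. We may therefore differentiate under Fourier inversion. Multiplication by $t$ corresponds to $-\partial$, and division by $1-2\lambda_kt$ to exponential convolution. Thus
\begin{equation}\label{eq:derivs}
\frac{\partial F}{\partial m_k}=-2\lambda_k(m_k-b_k\partial)f_k,\qquad
\frac{\partial F}{\partial\lambda_k}=2\lambda_kf_k'-(m_k-b_k\partial)^2f_{kk}.
\end{equation}

\begin{lemma}\label{lem:logconcave}
If $\lambda_1=\max_k\lambda_k>0$, then $(\log f_1)''<0$ everywhere.
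\end{lemma}

\begin{proof}
With finitely many active indices, $X_\theta=\phi(\bv G)$ for a convex quadratic $\phi$ whose Hessian is at most $2\lambda_1\I$. Then
\[
f_1(y)\propto\int\mathbf 1\{\phi(\bv g)\le y\}\exp\Big\{-\frac y{2\lambda_1}+\frac{\phi(\bv g)}{2\lambda_1}-\frac{\|\bv g\|^2}2\Big\}\,d\bv g .
\]
The integrand is log-concave in $(\bv g,y)$, so $f_1$ is log-concave. Weak limits preserve log-concavity, which covers infinitely many active indices.

The same argument applies after removing half the variance of the $G'$ term. So $f_1$ is the density of $V+V'$, where $V$ has a smooth positive log-concave density $\tilde f$ and $V'$ is an independent centered normal variable. Then $(\log f_1)'(y)=\E[(\log\tilde f)'(V)\mid V+V'=y]$, and
\[
(\log f_1)''(y)=\mathrm{Cov}\big[(\log\tilde f)'(V),\,V\mid V+V'=y\big]\big/\Var[V'].
\]
This is negative because $(\log\tilde f)'$ is nonincreasing and not constant.
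\end{proof}

\begin{lemma}\label{lem:rankone}
Fix $x$. Suppose $\theta$ maximizes $F_\theta(x)$ among the members of $\Theta(c)$ with the same active set. Then at most one index $k$ is active, and for it $b_k^2=c^2$.
\end{lemma}

\begin{proof}
Suppose some index is active and relabel so that $\lambda_1$ is largest. Only finitely many $\lambda_k$ equal $\lambda_1$. Rotating the corresponding $G_k$ and changing signs, we may assume that all $b_k\ge0$, and that $b_k=0$ whenever $k\ne1$ and $\lambda_k=\lambda_1$. Below, indices are active and functions are evaluated at $x$ unless stated otherwise. Define the numbers $\omega_k:=-f_k'(x)/f_k(x)$ and the operators $\Dop_k:=\omega_k+\partial$. Then $\Dop_kf_k=0$ and $1-2\lambda_k\omega_k=f/f_k>0$. Both derivatives in Equation~\ref{eq:derivs} vanish, so
\begin{equation}\label{eq:foc}
m_k=-\omega_kb_k,\qquad 2\lambda_k\omega_kf_k=-b_k^2\,\Dop_k^2f_{kk}.
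\end{equation}

\emph{Step 1: $\omega_k>\omega_1$ if $\lambda_k<\lambda_1$.} By Lemma~\ref{lem:logconcave}, the function $\Dop_1f_1$ is positive on $(-\infty,x)$. Convolving with an exponential law gives
\begin{equation}\label{eq:key}
\Dop_1f_{1k}>0\quad\text{for every active $k$, including $k=1$.}
\end{equation}
Applying $\Dop_1$ to Equation~\ref{eq:resolvent} gives $\lambda_k(\omega_k-\omega_1)f_k=(\lambda_1-\lambda_k)\Dop_1f_{1k}$, which proves the claim.

\emph{Step 2: $b_k=0$ for all $k\ne1$.} Freeze the numbers $\omega_k$ and vary $(m_k,b_k)=\sqrt{\upsilon_k}\,(-\omega_k,1)$ over $\upsilon_k\ge0$. By Equation~\ref{eq:foc} this family contains $\theta$. Equation~\ref{eq:mgf} is affine in $\upsilon_k$, and
\begin{equation}\label{eq:mass}
\frac{\partial F}{\partial\upsilon_k}=-\lambda_k\Dop_k^2f_k=-\tfrac12(\omega_kf+f'),
\end{equation}
also as a right derivative at $\upsilon_k=0$. The second equality follows by applying $\Dop_k$ to the identity of functions $f=(1-2\lambda_k\omega_k+2\lambda_k\Dop_k)f_k$. If $k\ne1$ and $b_k>0$, then $\lambda_k<\lambda_1$. By Step 1, moving a little of $\upsilon_k$ to $\upsilon_1$ then increases $F(x)$ and preserves $|b|$, a contradiction.

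\emph{Step 3: $\omega_1\ge0$, with equality only if $b_1=0$.} We have
\[
0=\Dop_1f_1=(1-2\lambda_1\omega_1)\Dop_1f_{11}+2\lambda_1\Dop_1^2f_{11}.
\]
So $\Dop_1^2f_{11}<0$ by Equation~\ref{eq:key}, and Equation~\ref{eq:foc} gives the claim.

\emph{Step 4: no $k\ne1$ is active.} For such a $k$, Step 2 and Equation~\ref{eq:foc} give $m_k=\omega_k=0$. Steps 1 and 3 then force $\lambda_k=\lambda_1$, and so $\omega_1=b_1=m_1=0$. Replace $(\lambda_1,\lambda_k)$ by $(\lambda_1+s,\lambda_1-s)$. By Equations~\ref{eq:derivs} and \ref{eq:resolvent}, $dF/ds=4sf_{1k}'$, with $f_{1k}$ computed at the perturbed parameters. By Equation~\ref{eq:key} and continuity, this is positive for small $s>0$, a contradiction.

Finally, the derivative in Equation~\ref{eq:mass} for $k=1$ equals $-\lambda_1f_1(\log f_1)''>0$. Hence $b_1=c$.
\end{proof}

Let $H(\lambda,x):=\Prob(G'+\lambda(G_1^2-1)\le x)$. Then $H(0,x)=\Phi(x)$, and $H(\lambda,x)\to q_1$ as $\lambda\to\infty$.

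\begin{lemma}\label{lem:H}
If $x\le0$ or $x\ge\sqrt{4/5}$, then $H(\cdot,x)$ is strictly monotone on $[0,\infty)$.
\end{lemma}

\begin{proof}
Suppose $\partial H/\partial\lambda=0$ at some $\lambda>0$; we show that $0<x<\sqrt{4/5}$. By Equation~\ref{eq:derivs}, the density of $G'+\lambda\chi_3^2$ has zero derivative at $y:=x+\lambda$. This says that $\E U=y$, where $U>0$ has density proportional to $u^{1/2}\exp\{-u/(2\lambda)-(u-y)^2/2\}$. The logarithmic derivative of this density is $\ell(u)=1/(2u)-1/(2\lambda)-(u-y)$. From $\E\ell(U)=0$ we get $\E[1/U]=1/\lambda$. Jensen's inequality gives $y>\lambda$, that is, $x>0$.

Let $v:=\Var[U]$ and $S:=-1-U\ell(U)=U^2-\{y-1/(2\lambda)\}U-3/2$. Integration by parts gives $\E[Sg(U)]=\E[Ug'(U)]$ for polynomials $g$. Hence
\[
\E S=0,\qquad\E[SU]=y,\qquad\E S^2=y^2+v+3/2 .
\]
The first identity reads $y/(2\lambda)=3/2-v$. So $x=y(1-v)/(3/2-v)$ and $v<1$. The other two and the Cauchy--Schwarz inequality give $y^2(1-v)\le v(v+3/2)$. Therefore
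\[
x^2\le\frac{v(1-v)(v+3/2)}{(3/2-v)^2}<\frac45 .
\]
The last inequality is equivalent to $v^3+1.3v^2-3.9v+1.8>0$. For $v\ge0$ the tangent bound $v^3\ge1.92v-1.024$ reduces it to $1.3v^2-1.98v+0.776>0$, which holds because the discriminant is negative.
\end{proof}

We will repeatedly pass quantiles to weak limits. Each limit below is a nonconstant sum of independent convex polynomials of degree at most two in single normal variables. Such a sum has a continuous law whose support is a half-line or the line. So weak convergence to it implies convergence of all quantiles.

\begin{lemma}\label{lem:extremal}
Let $\theta\in\Theta(c)$, $\kappa\ge0$ and $q\in(q_1,1)$.
\begin{enumerate}[(a)]
\item If $\kappa G''+Y_\theta$ is not identically zero, then $\Prob(\kappa G''+Y_\theta\le0)\le q_1$.
\item $\Q_q[\kappa G''+X_\theta]\ge\Psi_q(c)$, and the infimum in Equation~\ref{eq:Psi} is attained.
\end{enumerate}
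\end{lemma}

\noindent Part (a) belongs to the theory of central forms \citep{Bakirov1989}; we include a proof for completeness.

\begin{proof}
The term $\kappa G''$ is the weak limit of $\kappa(\chi_j^2-j)/\sqrt{2j}$, and series can be truncated. So we may assume that $\kappa=0$ and that $\theta$ lies in $\Theta_d(c)$, the set of parameters with no active index above $d$. Let $\bar q_d$ be the maximum of $\Prob(\sum_{k\le d}\lambda_k(G_k^2-1)\le0)$ over nonnegative unit vectors $(\lambda_k)$.

We claim that $\sup_{\Theta_d(c)}F_\theta(x)$ is attained if it exceeds $\bar q_d$. For every $K$ we have $F_\theta(x)\le\Phi(-K)+\Prob(\sum_k\lambda_k(G_k^2-1)\le x+K)$. So the $\lambda_k$ are bounded along a maximizing sequence, since otherwise its limit would be at most $\bar q_d$. The $\lambda_km_k^2$ are bounded too, since otherwise $X_\theta\to\infty$ in probability along a subsequence. Pass to a subsequence on which $\lambda_k$, $\sqrt{\lambda_k}\,m_k$ and $b_k$ converge. A term of $Y_\theta$ with $\lambda_k\to0$ tends to a nonnegative constant, and deleting that constant does not decrease the probability. This proves the claim.

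(a) Let the central form $Y$ attain $\bar q_d$. Its density $f_Y$ is positive and continuous near zero. By dominated convergence, for $x>0$,
\[
\Prob(G'+sY\le x)=\bar q_d+xf_Y(0)/s+o(1/s)\quad\text{as }s\to\infty .
\]
So the claim applies with $c=0$, and Lemma~\ref{lem:rankone} gives
\begin{equation}\label{eq:strict}
\bar q_d<\sup_\lambda H(\lambda,x)\quad\text{for all }x>0.
\end{equation}
The right side is at most $\sup_\lambda H(\lambda,0)+x$, which equals $q_1+x$ by Lemma~\ref{lem:H}. Hence $\bar q_d=q_1$. Nonzero $m_k$ only decrease the probability in (a).

(b) At $x=\Q_q[X_\theta]$ the supremum over $\Theta_d(c)$ is at least $q>q_1$. By the claim and Lemma~\ref{lem:rankone}, it is attained by a variable of the form in Equation~\ref{eq:Psi}. Thus $\Psi_q(c)\le x$. By (a), $F_\theta\le\Phi+q_1$, so $\Psi_q(c)$ is finite. The densities $f$ are uniformly bounded, so $\sup_{\Theta_1(c)}F_\theta(\Psi_q(c))\ge q$. The claim and Lemma~\ref{lem:rankone} now give attainment.
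\end{proof}

\subsection{The optimal value (Proof of Theorem~\ref{thm:Psi})}\label{app:Psi}

(i) Hold $b_1=c$ and $m_1=-cz_q$ fixed. By Equation~\ref{eq:derivs}, the right derivative of $F(z_q)$ at $\lambda_1=0$ is $-c^2(z_q+\partial)^2\varphi(z_q)=c^2\varphi(z_q)>0$. So $F(z_q)>q$ for small $\lambda_1>0$.

(ii) When $c=0$ we may take $m=0$. So $\Psi_q(0)=z_q$ if and only if $z_q$ lies in
\[
\mathcal Z:=\{z>0:H(\lambda,z)\le\Phi(z)\text{ for all }\lambda\ge0\}.
\]
This set is closed in $(0,\infty)$. It contains $\sqrt{4/5}$ by Lemma~\ref{lem:H}, and its members satisfy $\Phi(z)>q_1$ by Equation~\ref{eq:strict}. So it has a least element $z_*$, and $q_*:=\Phi(z_*)$ satisfies $q_1<q_*\le\Phi(\sqrt{4/5})<0.82$.

For $\lambda>0$ let $h_\lambda(z):=\Q_{\Phi(z)}[G'+\lambda(G_1^2-1)]$. By Ehrhard's theorem $h_\lambda$ is convex. It is not affine and $\E h_\lambda(G_1)=0$, so $h_\lambda(0)<0$. Since $h_\lambda(z_*)\ge z_*$, convexity gives $h_\lambda(z)>z$ for $z>z_*$. That is,
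\begin{equation}\label{eq:unique}
H(\lambda,z_q)<q\quad\text{for all }\lambda>0\text{ and }q>q_*.
\end{equation}
In particular $\mathcal Z=[z_*,\infty)$.

(iii) Let $c\downarrow0$, let $x:=\Psi_q(c)<z_q$, and let $(\lambda,m)$ be a minimizer. Then $\lambda>0$ and $(\lambda,m)$ maximizes $F(x)$, with value $q$. Conditioning on $G_1$ shows that replacing $c$ by $0$ changes $F$ by $O(c)$, uniformly in all arguments. So $H(\lambda,x)\ge q-O(c)$. By (ii) this gives $x\to z_q$. By Equation~\ref{eq:unique} and $q>q_1$ it gives $\lambda\to0$. Also $\lambda m^2\to0$, since otherwise $x$ would exceed $z_q$ along a subsequence.

Now hold $m$ fixed and replace $\lambda$ by $s\in[0,\lambda]$. By Equation~\ref{eq:mgf}, the functions $f_1,f_{11}$ and their derivatives converge to those of $\varphi$, uniformly in $s$ and the argument. Equation~\ref{eq:foc} thus gives $m=-c\{z_q+o(1)\}$, and Equation~\ref{eq:derivs} gives
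\[
\partial F(x)/\partial s=\varphi(z_q)\big[c^2\{1+o(1)\}-2sz_q\{1+o(1)\}\big]
\]
uniformly in $s$. This vanishes at $s=\lambda$, so $\lambda\sim c^2/(2z_q)$. Integrating over $[0,\lambda]$ gives $q-\Phi(x)\sim\varphi(z_q)c^4/(4z_q)$, which is (iii). \qed

\subsection{Limit laws of the MSE (Proof of Theorem~\ref{thm:clt})}\label{app:limit}

This section uses only Assumption~\ref{ass:noise}. Put $\A:=\D^{1/2}\Sig\D^{1/2}/(s_n\sigma_n)$ and $\nuv:=\D^{-1/2}\muv$. A superscript $\circ$ denotes a matrix with its diagonal set to zero. Then
\[
\max_iA_{ii}=O(n^{-1/2}),\qquad2\|\A^\circ\|_F^2=1-\sigma_n^{-2},\qquad\|\A\|_F=O(1),\qquad\nuv^\top\A\nuv=\Bn/\sigma_n .
\]
Let $\lambda_{1n}\ge\lambda_{2n}\ge\cdots$ be the eigenvalues of $\A$, with orthonormal eigenvectors $\bv e_k$. Put $m_{kn}:=\bv e_k^\top\nuv$ and $b_{kn}:=\bv e_k^\top\D^{-1/2}\gam/s_n$.

\begin{lemma}\label{lem:limit}
\begin{enumerate}[(a)]
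\item If $\Bn/\sigma_n\to\infty$, then $T_q\to\infty$ for all $q\in(0,1)$.
\item If $\Bn=O(\sigma_n)$, every subsequence has a further subsequence along which $1/\sigma_n\to\epsilon$, $\lambda_{kn}\to\lambda_k$ for all $k$, $(m_{kn},b_{kn})\to(m_k,b_k)$ for active $k$, and
\[
X_{\W}/\sigma_n\Rightarrow\beta+\kappa G''+\epsilon G_0+Y_\theta .
\]
Here $\beta=\lim\Bn/\sigma_n-\sum_k\lambda_km_k^2\ge0$ and $\kappa^2=1-\epsilon^2-2\sum_k\lambda_k^2\ge0$.
\item If $q>q_1$ and $T_q$ is bounded above, then $\Bn$ and $\sigma_n$ are bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\xi_i:=Z_i/\sqrt{\rho_i}$ and $\zeta_i:=\xi_i^2-1$,
\begin{equation}\label{eq:poly}
X_{\W}/\sigma_n=\nuv^\top\A\nuv+\sum_iA_{ii}\zeta_i+2\nuv^\top\A\bv\xi+\bv\xi^\top\A^\circ\bv\xi .
\end{equation}
Its variance is at most $2+8\|\A\|\,\nuv^\top\A\nuv$, so Chebyshev's inequality gives (a).

For (b), first replace the pairs $(\xi_i,\zeta_i)$ one at a time by independent centered Gaussian pairs $(g_i,g_i')$ with the same covariance. Given the other pairs, Equation~\ref{eq:poly} is affine in the $i$th pair. The two coefficients have $L^4$ norm $O(J_i^{1/2})$, where
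\[
J_i:=(\A\nuv)_i^2+\sum_jA_{ij}^2\le A_{ii}(\nuv^\top\A\nuv+\|\A\|)=O(n^{-1/2}).
\]
The inequality holds because $\A$ is positive semidefinite. Also $\sum_iJ_i\le\|\A\|\,\nuv^\top\A\nuv+\|\A\|_F^2=O(1)$. For a test function with three bounded derivatives, the second-order Taylor remainder at increment $\Delta$ is $O(|\Delta|^{2+\delta/2})$, and the expectations of the lower-order terms match. The total change in expectation is therefore $O(\sum_iJ_i^{1+\delta/4})=o(1)$. It suffices to study the Gaussian version.

In that version $G_{0n}:=\sigma_n\sum_iA_{ii}g_i'$ is standard normal, the $G_{kn}:=\bv e_k^\top\bv g$ are independent standard normal, and $\mathrm{Cov}[G_{0n},G_{kn}]=b_{kn}$. The sums $\sum_k\lambda_{kn}^2$ and $\sum_k\lambda_{kn}m_{kn}^2$ are bounded, and $\sum_kb_{kn}^2=s_n^{-2}\sum_i\gamma_i^2/\rho_i$ is bounded away from one. A diagonal argument gives the convergence of the parameters. Let $d_n=o(\sqrt n)$ tend to the number of active indices, possibly zero or infinite, so slowly that
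\begin{equation}\label{eq:slow}
\sum_{k\le d_n}\big(|\lambda_{kn}^2-\lambda_k^2|+|\lambda_{kn}m_{kn}^2-\lambda_km_k^2|\big)\to0 .
\end{equation}
Put $\A_1:=\sum_{k\le d_n}\lambda_{kn}\bv e_k\bv e_k^\top$ and $\A_2:=\A-\A_1$. Then $\|\A_2\|\to0$ and $\sum_i(\A_1)_{ii}^2\le\max_iA_{ii}\,\mathrm{tr}\A_1\to0$. The Gaussian version equals
\begin{multline*}
\frac{G_{0n}}{\sigma_n}+\sum_{k\le d_n}\lambda_{kn}\{(G_{kn}+m_{kn})^2-1\}+\nuv^\top\A_2\nuv+\bv g^\top\A_2^\circ\bv g\\
+2\nuv^\top\A_2\bv g-\sum_i(\A_1)_{ii}(g_i^2-1).
\end{multline*}
The last two terms vanish in $L^2$, and $\nuv^\top\A_2\nuv\to\beta$. The matrix $\A_2^\circ$ has trace zero, $\|\A_2^\circ\|\to0$, and $2\|\A_2^\circ\|_F^2=2\|\A^\circ\|_F^2-2\|\A_1\|_F^2+o(1)\to\kappa^2$. Diagonalizing it gives $\bv g^\top\A_2^\circ\bv g\Rightarrow\kappa G''$.

This term is asymptotically independent of $(G_{0n},\ldots,G_{dn})$ for each fixed $d$. Indeed, up to a normal term independent of $\bv g$, that vector depends on $\bv g$ through a subspace of dimension at most $d+1$. Projecting $\bv g$ off this subspace changes $\A_2^\circ$ by a matrix of bounded rank and vanishing norm. By Equation~\ref{eq:slow}, the sum over $d<k\le d_n$ vanishes in $L^2$ as $n\to\infty$ and then $d\to\infty$. This proves (b).

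For (c), part (a) shows that $\Bn=O(\sigma_n)$. If $\sigma_n\to\infty$ along a subsequence, then (b) applies with $\epsilon=0$. The limit is nonconstant, and its $q$th quantile is positive by Lemma~\ref{lem:extremal}(a). Hence $T_q\to\infty$ along a subsequence, a contradiction.
\end{proof}

To deduce Theorem~\ref{thm:clt}, note that $\lambda_{1n}\asymp\|\Sig\|/\|\Sig\|_F$. If this tends to zero, the limit in (b) is normal with mean $\beta$ and variance one. The term $2\nuv^\top\A\bv\xi$ vanishes in $L^2$, so $\Var[X_{\W}]\sim\sigma_n^2$, and the formula for $T_q$ follows. Otherwise some subsequential limit has $\lambda_1>0$. It has an infinite exponential moment, so it is neither normal nor constant. Since $X_{\W}/\sigma_n$ has bounded mean and variance, the standardized MSE cannot be asymptotically normal. \qed

\subsection{The optimum over all designs (Proof of Theorem~\ref{thm:main})}\label{app:main}

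\emph{Lower bound.} Consider designs along a subsequence on which $T_q$ is bounded above. By Lemma~\ref{lem:limit}(b,c) we have $\epsilon>0$ along a further subsequence. After dividing $\beta$, $\kappa$ and the $\lambda_k$ by $\epsilon$,
\begin{equation}\label{eq:limitT}
T_q\to\beta+\Q_q[\kappa G''+X_\theta],\qquad\beta\ge0 .
\end{equation}
Since $\A\D^{-1/2}\one=\bv0$, for active $k$ we have $\bv e_k\perp\D^{-1/2}\one$ when $n$ is large. Substituting $\gam=\alpha_0\one+\alpha_1\muv+\D\bv u$, with $\bv u$ as in Equation~\ref{eq:u}, gives
\[
b_{kn}=\frac{\alpha_1m_{kn}}{s_n}+\frac{\bv e_k^\top\D^{1/2}\bv u}{s_n}.
\]
The first term vanishes, and $\|\D^{1/2}\bv u\|/s_n=c_n$. Bessel's inequality gives $|b|\le c$. So $\theta\in\Theta(c)$, and the limit in Equation~\ref{eq:limitT} is at least $\Psi_q(c)$ by Lemma~\ref{lem:extremal}(b).

\emph{Upper bound.} We use two properties of the pivotal method.

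First, it is a martingale whose steps move two coordinates by opposite amounts. So its covariance matrix has nonpositive off-diagonal entries and zero row sums. Its operator norm is then at most twice its largest diagonal entry.

Second, each partial sum $\sum_{i\le j}(W_i-p_i)$ lies in $[-2,2]$. Indeed, the sum of the first $j$ coordinates is unchanged until at most one of them is unrounded, and afterwards only that one can move. By summation by parts, $|\muv^\top(\W-\bv p)|$ is at most twice the total variation of $\muv$ in the order used.

Let $\Sig^0$ be the matrix $\Sig$ of the design $\W^0$. After shuffling, the total variation of $\muv$ is $O(L)$, so $\muv^\top\Sig^0\muv=O(L^2)=o(\sqrt n)$. The off-diagonal entries in a row of $\Sig^0$ are nonpositive and sum to $-1$. By exchangeability within groups, each is repeated at least $L-1$ times. Hence $\|\Sig^0-\I\|_F^2\le2n/(L-1)=o(n)$.

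Let $\bv C$ be the average of the pivotal covariance matrices for the targets $\bar w\one\pm h\bv v$. Then $\|\bv C\|\le2$ and $\muv^\top\bv C\muv=O(1)$. The design $\W^{\lambda,m}$ has
\[
\Sig=\frac{\lambda s_n}{R^2}\bv v\bv v^\top+\Sig',\qquad\Sig':=(1-\pi_n)\Sig^0+\frac{\pi_n}{r\tilde r}\bv C .
\]
The matrix $\Sig'$ is positive semidefinite, with $\|\Sig'\|=O(1)$, $\muv^\top\Sig'\muv=o(\sqrt n)$ and $\|\Sig'-\I\|_F^2=o(n)$. Since $\bv v^\top\muv=mR$,
\[
X_{\W^{\lambda,m}}=\frac{\sum_i(Z_i^2-\rho_i)}{s_n}+\lambda\Big\{\Big(\frac{\bv v^\top\Z}R+m\Big)^2-\frac{\bv v^\top\D\bv v}{R^2}\Big\}+\Delta_n ,
\]
where $\E\Delta_n=\muv^\top\Sig'\muv/s_n\to0$ and $\Var[\Delta_n]=O(\|\Sig'\muv\|^2+\|\Sig'-\I\|_F^2)/n\to0$.

We have $\|\bv v-\bv u\|=O(1)$, so $\bv v^\top\D\bv v/R^2\to1$. The covariance of $\sum_iZ_i^2/s_n$ and $\bv v^\top\Z/R$ is $\bv u^\top\gam/(Rs_n)+o(1)$. If $c>0$, then $\bv u^\top\gam/(Rs_n)=c_n$ by Equation~\ref{eq:u}. If $c=0$, its absolute value is at most $c_n$, by $\bv u\perp\one,\muv$ and the Cauchy--Schwarz inequality. The entries of $\bv v$ are bounded, so Lyapunov's theorem applies to the pair. Thus $X_{\W^{\lambda,m}}$ converges in law to the variable in Equation~\ref{eq:Psi}, and its quantiles converge. A minimizing $(\lambda,m)$ exists by Lemma~\ref{lem:extremal}(b). \qed

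\subsection{Uncertain means (Proof of Theorem~\ref{thm:robust})}\label{app:robust}

If Equation~\ref{eq:char} holds, then $\|\Sig\|\le1+\|\Sig-\I\|_F=o(\sqrt n)$. Theorem~\ref{thm:clt} gives $T_q\to z_q$ along every sequence of models, and hence for the supremum. It remains to show that Equation~\ref{eq:char} holds along any subsequence on which $\limsup\sup_PT_q\le z_q$. This gives both the lower bound and the necessity.

On such a subsequence, Lemma~\ref{lem:limit}(c), applied to arbitrary sequences of models, gives $\sup_P\muv^\top\Sig\muv=O(\sqrt n)$. Under $P_n$, take any further subsequence as in Lemma~\ref{lem:limit}(b). We claim that $b=0$. In case (a) this is the bound $|b|\le c$ of Section~\ref{app:main}. In case (b), the triangle inequality for the seminorm defined by $\Sig$ gives $\gam^\top\Sig\gam=O(\sqrt n/\varepsilon_n^2)=o(n^{3/2})$. Therefore
\[
\lambda_{kn}b_{kn}^2\le\frac{\gam^\top\Sig\gam}{s_n^3\sigma_n}\to0,
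\]
which proves the claim.

So in Equation~\ref{eq:limitT} the variable $G_0+\kappa G''$ is independent of $Y_\theta$. Rescaling it to unit variance and using Lemma~\ref{lem:extremal}(b) and Theorem~\ref{thm:Psi}(ii), we get
\[
z_q\ge\beta+\Q_q[\kappa G''+X_\theta]\ge\beta+\sqrt{1+\kappa^2}\,z_q .
\]
Hence $\beta=\kappa=0$, and $\theta$ maximizes $F_\theta(z_q)$ over $\Theta(0)$, with value $q$. By Lemma~\ref{lem:rankone} at most one index is active, and by Equation~\ref{eq:unique} none is. The formula for $\kappa^2$ in Lemma~\ref{lem:limit}(b) now gives $\sigma_n\to1$, that is, $\|\Sig-\I\|_F^2=o(n)$. Finally, Theorem~\ref{thm:clt} gives $T_q=\Bn+z_q+o(1)$ along every sequence of models. This forces $\sup_P\Bn\to0$. \qed

\end{document}
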